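\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sp}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries How the scale of the initialization determines the rate of convergence of parallel deep networks in multi-index regression}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We consider a linear combination of $K$ small deep logistic networks, all weights of which are learned by gradient descent. Here $K$ is a sufficiently large power of the sample size $n$, the stepsize is $1/(3K)$, and at most $3nK$ steps are taken. The outer weights start at zero, the weights of the last hidden layer uniformly on $[-\alpha,\alpha]$, and all others uniformly on large intervals. For bounded data and multi-index models with $d^*\le d$ indices and smoothness $1/2\le p\le (d^*+1)/2$, we determine the worst-case $L_2$ error, up to logarithmic factors, as a function of $n$, $\alpha$ and the number of steps. The worst case includes all design distributions on the unit ball of $\R^d$.

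With optimal stopping, the exponent of the rate is a continuous, piecewise linear function of $\log(K\alpha^2)/\log n$. It corresponds to a dimension below $d^*+1$ for small $\alpha$ and to the full dimension $d$ for large $\alpha$, and it takes every value in between. The upper bound is attained by splitting the sample, and the lower bound holds for every stopping rule.

\section{Introduction}

\subsection{Scope of this paper}
The prediction error of a deep network depends on where gradient descent is started. It is commonly expected that large initial weights make the network behave like a kernel method, whereas small ones allow it to find low-dimensional structure. A statistical version of this statement should give the rate of convergence as a function of the scale of the initialization. It should also contain a lower bound, since two initializations cannot be compared through upper bounds alone. In this paper we derive such a result for the parallel deep networks of Kohler and Krzy\.zak (2025).

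\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\R^d\times\R$. From the first $n$ observations we estimate $m(x)=\EXP\{Y|X=x\}$, and we judge an estimate $m_n$ by its $L_2$ error $\int|m_n-m|^2\,d\PROB_X$. We work with the following multi-index model.

\begin{definition}
Let $d^*\in\{1,\dots,d\}$, $C>0$, $\beta\ge2$, and $p\in(q,q+1]$ with $q\in\N_0$. The class $\PP=\PP(p,d^*)$ consists of all distributions of $(X,Y)$ such that $\|X\|\le1$ and $|Y|\le\beta$ almost surely and
\[
m(x)=G(Ux).
\]
Here $U\in\R^{d^*\times d}$ has orthonormal rows, the function $G:\R^{d^*}\to\R$ and its partial derivatives up to order $q$ are bounded by $C$, and the derivatives of order $q$ are H\"older continuous with exponent $p-q$ and constant $C$.
\end{definition}

Neither $G$ nor $U$ nor $\PROB_X$ is known. For $d^*=d$ this is the classical model of $(p,C)$--smooth functions, whose minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)). For $d^*<d$, least squares neural network estimates replace $d$ by $d^*$, up to logarithmic factors (cf.\ Bauer and Kohler (2019)). We ask how much of this gain gradient descent realizes from a given starting point.

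\subsection{The role of the initialization}
Kohler and Krzy\.zak (2025) fit a linear combination of $K$ logistic networks of depth $L$ and width $r$. They start with outer weights zero, input weights uniform on $[-A,A]$ and inner weights uniform on $[-B,B]$. Their error bound contains the term $A^dB^{(L-1)d}/n^{1-\epsilon}$, which suggests that $A$ and $B$ are smoothing parameters. For suitable $A$ and $B$ it gives Stone's rate up to a factor $n^\epsilon$.

Two questions remain. First, in their simulations with $n=100$ the error hardly changes for $10\le A\le1000$ and $20\le B\le2000$, although the above term is far larger than one. What controls the error when the initial weights are so large? Second, they hope that a theoretically guided initialization will pay off in multivariate problems. Does the estimate reduce the dimension, and if not, what has to be changed?

\subsection{Main results}
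We give the last hidden layer its own interval $[-\alpha,\alpha]$, so that $\alpha=B$ is the original initialization. We assume that $A$, $B$ and $K$ are large in the sense of (\ref{par}) below, and that $1/2\le p\le(d^*+1)/2$. After $t\le3nK$ steps of size $\lambda=1/(3K)$, the worst-case error over $\PP$ depends on the parameters, up to logarithmic factors, only through
\[
\tau=K\cdot\min\{\alpha,1\}^2\qquad\text{and}\qquad T=\lambda\cdot t .
\]
Theorems \ref{th1} and \ref{th2} identify this function of $n$, $\tau$ and $T$ by matching upper and lower bounds.

Consider for example Lipschitz single-index models, $p=d^*=1$, and write $\tau=n^\gamma$. The best rate which any stopping rule can achieve is then, up to logarithmic factors,
\[
\begin{cases}
n^{-\frac{d+1}{2d+1}} & \text{if }\gamma\le0,\\[1mm]
n^{-\frac{d+1-\gamma d}{2d+1}} & \text{if }0\le\gamma\le\frac{d-1}{d+2},\\[1mm]
n^{-\frac{2}{2+d}} & \text{if }\gamma\ge\frac{d-1}{d+2}.
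\end{cases}
\]
So the same network, trained by the same algorithm, converges faster than $n^{-1/2}$ in every dimension if $\alpha=K^{-1/2}$, and suffers from the full curse of dimensionality if $\alpha\ge(n/K)^{1/2}$.

Under our assumptions this answers both questions. For $\alpha=B$ the smoothing parameter is the number of steps, and $A$ and $B$ do not affect the rate. The estimate attains Stone's rate up to logarithmic factors, but it achieves no dimension reduction. Shrinking the last hidden layer to the scale $K^{-1/2}$ lowers the effective dimension to less than $d^*+1$.

The following heuristic explains the intermediate rates. A subnetwork which is aligned with the signal grows exponentially, and the time it needs depends only logarithmically on $\alpha$. Meanwhile all subnetworks together act as a linear smoother, which runs at speed $\tau$ and fits noise in all $d$ directions. The scale $\alpha$ decides how much noise has been fitted when the signal is found. The proofs deal directly with the finite network and the discrete iteration.

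\subsection{Discussion of related results}
Our setting comes from Kohler (2025) and Kohler and Krzy\.zak (2025). Kohler, Krzy\.zak and Molinero R\"omer (2026) replace the factor $n^\epsilon$ by a logarithm for randomly pruned networks and treat designs near a manifold. They also observe in simulations that the sum of the stepsizes acts as a smoothing parameter. These papers prove upper bounds, based on bounds for the size of the weights. Optimal rates for early stopping in the kernel regime are given by Raskutti, Wainwright and Yu (2014) and, for networks close to their linearization, by Nguyen and M\"ucke (2023) and Zhou et al.\ (2026).

That the scale separates kernel-like from nonlinear training was pointed out by Chizat, Oyallon and Bach (2019) and studied numerically by Geiger et al.\ (2020). Closest to our question is Woodworth et al.\ (2020). For diagonal linear networks they show that the limit of gradient flow minimizes a penalty which moves from the $\ell_1$ norm to the $\ell_2$ norm as the scale grows. Va\v{s}kevi\v{c}ius, Kanade and Rebeschini (2019) obtain optimal sparse recovery in this model from a small initialization and early stopping. The exponential growth in Lemma \ref{le2} is the mechanism of these two papers, and the use of neurons of negligible mass to detect a remaining correlation goes back to Chizat and Bach (2018). Neumayer, Chizat and Unser (2023) study a family of variational problems for shallow networks which connects the two regimes.

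For explicitly regularized shallow networks, Bach (2017) shows that the variation norm adapts to multi-index structure, in contrast to the corresponding kernel norm. Parhi and Nowak (2023) separate such estimates from all linear ones. We are not aware of an earlier result which gives matching nonparametric rates across the transition for a nonlinear network learned by gradient descent.

Several of our tools are adapted from elsewhere. Lemma \ref{le1} is a nonconvex relative of the basic inequalities in Paik et al.\ (2025). The representation in Lemma \ref{le3} is the classical Radon inversion formula. Lemma \ref{le4} uses the idea of low crossing numbers from Chazelle and Welzl (1989). Averaging over frequencies to defeat fixed features, as in Lemma \ref{le6}, goes back to Barron (1993).

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the unit sphere in $\R^j$ is $\mathbb S^{j-1}$, and $\|\cdot\|_\infty$ is the supremum norm on the unit ball. We write $\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(X_i)g(X_i)$, with norm $\|\cdot\|_n$, and identify $Y$ with $(Y_1,\dots,Y_n)$ in such expressions. Furthermore $\hat G(\xi)=\int G(y)e^{-i\xi^\top y}dy$ and $[z]_\beta=\max\{-\beta,\min\{z,\beta\}\}$. The letter $c$ denotes positive constants which may change from place to place.

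\subsection{Outline}
Section \ref{se2} defines the estimate, Section \ref{se3} states the results, and Section \ref{se4} proves them.

\section{Definition of the estimate}\label{se2}

\subsection{Topology of the network}
Let $\sigma(z)=1/(1+e^{-z})$, $L\ge2$ and $r\ge1$. Let $h_1(\theta,x),\dots,h_r(\theta,x)$ be the neurons of the last layer of a fully connected network with $L-1$ layers of $r$ neurons and weight vector $\theta$. That is, $h_i=h_i^{(L-1)}$, where
\[
h_i^{(1)}=\sigma\Big(\sum_{j=1}^d\theta^{(0)}_{i,j}x^{(j)}+\theta^{(0)}_{i,0}\Big),\qquad
h_i^{(l)}=\sigma\Big(\sum_{j=1}^r\theta^{(l-1)}_{i,j}h_j^{(l-1)}+\theta^{(l-1)}_{i,0}\Big)
\]
for $l=2,\dots,L-1$. With $h_0=1$ and $h=(h_0,\dots,h_r)^\top$ we set
\[
f_\bw(x)=\sum_{k=1}^Ka_k\cdot\sigma\big(v_k^\top h(\theta_k,x)\big).
\]
Here $\bw=(\bw_1,\dots,\bw_K)$, and $\bw_k=(a_k,v_k,\theta_k)$ contains the weights of subnetwork $k$, with $v_k=(v_{k,0},\dots,v_{k,r})$. This is the topology of Kohler and Krzy\.zak (2025) with depth $L$ and width $r$.

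\subsection{Initialization of the weights}
All initial weights are independent of each other and of the data. We set $a_k=0$. The components of $v_k$ are uniform on $[-\alpha,\alpha]$. The weights and biases of the first layer are uniform on $[-A,A]$, and the remaining components of $\theta_k$ are uniform on $[-B,B]$. We put
\[
\bar\alpha=\min\{\alpha,1\}\qquad\text{and}\qquad\tau=K\bar\alpha^2 .
\]
For $L=2$ our parameter $B$ does not occur, and $\alpha$ is the parameter $B$ of Kohler and Krzy\.zak (2025).

\subsection{Gradient descent}
For a function $g$ let $F_n(g)=\|Y-g\|_n^2$. Starting from the initial vector $\bw^{(0)}$ we compute
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda\cdot\nabla_\bw F_n(f_\bw)\big|_{\bw=\bw^{(t)}},\qquad\lambda=\frac1{3K},
\]
for $t<t_{\max}=3nK$. Throughout, $T=\lambda t\in[0,n]$ is the training time after $t$ steps.

\subsection{Choice of the number of gradient descent steps}
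The estimate after $t$ steps is
\[
m_{n,t}(x)=[f_{\bw^{(t)}}(x)]_\beta .
\]
For a data-dependent choice we use $n$ further observations. Among all powers of two not exceeding $t_{\max}$, let $\hat t$ minimize $\sum_{i=n+1}^{2n}|Y_i-m_{n,t}(X_i)|^2$. This rule does not use $p$ or $d^*$.

\section{Rate of convergence}\label{se3}
We fix $d,d^*,C,\beta,L,r$, a number $\kappa\ge7$, and
\[
\frac12\le p\le\frac{d^*+1}2 .
\]
The parameters of the estimate may depend on $n$ in any way such that
\begin{equation}\label{par}
n^7\le A\le n^\kappa,\quad(\log n)^2\le B\le n^\kappa,\quad
\frac{n^{-\kappa}}{\sqrt K}\le\alpha\le n^\kappa,\quad n^{\kappa_0}\le K\le n^{\kappa_1}.
\end{equation}
Here $\kappa_0$ is a sufficiently large constant depending only on $d$, $L$ and $\kappa$, and $\kappa_1\ge\kappa_0$ is arbitrary but fixed. All results below hold under these assumptions for $n\ge n_0$. The number $n_0$ and the constants $c$ depend only on the fixed quantities. Probabilities and expectations refer to the data and the initialization.

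\subsection{A general result}
Set $b=p+(d^*+1)/2$ and
\begin{gather*}
M(T)=\max\big\{1,(\tau T)^{\frac1{d+1}},T^{1/b}\big\},\qquad
J(T)=\max\big\{1,(\tau T)^{\frac1{d+1}},T^2/n\big\},\\
\Phi_n(T)=\min\Big\{1,\max\Big\{M(T)^{-2p},\frac{J(T)^d}n\Big\}\Big\}.
\end{gather*}

\begin{theorem}\label{th1}
For every $t\in\{0,\dots,t_{\max}\}$ and every distribution in $\PP$,
\[
\EXP\int|m_{n,t}-m|^2\,d\PROB_X\le(\log n)^c\cdot\Phi_n(\lambda t).
\]
\end{theorem}

\begin{theorem}\label{th2}
For every $\delta\in[n^{-2p/(2p+1)},1]$ there is a distribution in $\PP$ such that, with probability at least $1/2$,
\[
\int|m_{n,t}-m|^2\,d\PROB_X\ge\frac\delta{(\log n)^c}
\]
holds simultaneously for all $t\in\{0,\dots,t_{\max}\}$ with $\Phi_n(\lambda t)\ge\delta$.
\end{theorem}

\noindent\textbf{Remark 1.} The computation in Subsection \ref{subco} shows $\Phi_n\ge n^{-2p/(2p+1)}$. So we may take $\delta=\Phi_n(\lambda t)$, and $\Phi_n(\lambda t)$ is the worst-case expected error after $t$ steps up to logarithmic factors. One can read $M(T)$ as the frequency up to which the signal has been learned, and $J(T)$ as the frequency up to which the noise has been fitted.

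\subsection{Rate of convergence as a function of the scale}
Define
\[
\bar d=d^*+\frac{d-d^*}{d+1},\qquad
\gamma_1=\frac{b-2p}{2p+\bar d},\qquad\gamma_2=\frac{d+1-b}{2p+d},
\]
and the continuous function
\[
e(\gamma)=\begin{cases}
\dfrac{2p}{2p+\bar d}&\text{if }\gamma\le\gamma_1,\\[3mm]
\dfrac{2p\,(d+1-\gamma d)}{2p(d+1)+bd}&\text{if }\gamma_1\le\gamma\le\gamma_2,\\[3mm]
\dfrac{2p}{2p+d}&\text{if }\gamma\ge\gamma_2.
\end{cases}
\]

\begin{corollary}\label{co1}
Define $\gamma$ by $K\cdot\min\{\alpha,1\}^2=n^\gamma$. Then
\begin{align*}
\frac{n^{-e(\gamma)}}{(\log n)^c}
&\le\sup_{\PP}\EXP\min_{0\le t\le t_{\max}}\int|m_{n,t}-m|^2\,d\PROB_X\\
&\le\sup_{\PP}\EXP\int|m_{n,\hat t}-m|^2\,d\PROB_X
\le(\log n)^c\cdot n^{-e(\gamma)}.
\end{align*}
\end{corollary}

The minimum is inside the expectation. Hence the lower bound applies even to stopping rules which know $m$.

\medskip
\noindent\textbf{Remark 2.} For $d^*=d$ the function $e$ is constant, and every scale gives Stone's rate up to logarithmic factors. The effect of the scale is therefore invisible in the classical smoothness model. For $d^*<d$ we have $d^*<\bar d<d^*+1$. The choice $\alpha=K^{-1/2}$ gives the best exponent for all $p$ and $d^*$ under consideration, since $\gamma_1\ge0$. No scale in (\ref{par}) attains the minimax exponent $2p/(2p+d^*)$ when $d^*<d$.

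\medskip
\noindent\textbf{Remark 3.} For $\alpha=B$ we have $\tau T=t/3$, and for $t\ge1$ the value $\Phi_n(\lambda t)$ is of order
\[
\min\big\{1,\;t^{-\frac{2p}{d+1}}+t^{\frac d{d+1}}/n\big\}.
\]
This does not depend on $A,B,K,L,r$ or $d^*$. Stone's rate is reached, up to logarithmic factors, after about $n^{(d+1)/(2p+d)}\le n$ steps. This agrees qualitatively with the insensitivity to $A$ and $B$ observed by Kohler and Krzy\.zak (2025), who use the stepsize $2/K$ in that experiment.

\medskip
\noindent\textbf{Remark 4.} The results are asymptotic, and $K$ is much larger than in applications. The lower bound concerns the worst case over all designs, and the design in its proof has a discrete component. We do not treat $p>(d^*+1)/2$, moderate values of $A$, or training beyond $t_{\max}$.

\section{Proofs}\label{se4}
We assume that $n$ is sufficiently large. Write $f_t=f_{\bw^{(t)}}$, $F_t=F_n(f_t)$ and $\rho_t=2(Y-f_t)$, and note that $F_0\le\beta^2$. The proofs rest on the accumulated correlation with the residuals and on the path lengths of the subnetworks:
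\[
\Gamma_t(g)=\lambda\sum_{s<t}\langle\rho_s,g\rangle_n,\qquad
\ell_{k,t}=\sum_{s<t}\|\bw_k^{(s+1)}-\bw_k^{(s)}\|,\qquad
\ell_t^2=\sum_{k=1}^K\ell_{k,t}^2 .
\]

\subsection{Auxiliary results on gradient descent}

\begin{lemma}\label{le1}
The sequence $F_0,\dots,F_{t_{\max}}$ is nonincreasing. For $1\le t\le t_{\max}$ and every function $g$,
\begin{gather}
\ell_t^2\le2T(F_0-F_t),\label{path}\\
F_t+\frac{\ell_t^2}{2T(1+\log t)}\le F_n(g)+\frac{\Gamma_t(g)}T+\frac{F_0-F_t}t.\label{basic}
\end{gather}
\end{lemma}

\noindent\textbf{Proof.} On the ball of radius $n$ around $\bw^{(0)}$, all weights are bounded by $2n^\kappa$ and $\sum_ka_k^2\le n^2$. There the first and second derivatives of $\sigma(v^\top h(\theta,x))$ with respect to $(v,\theta)$ are bounded by $n^c$ for $\|x\|\le1$, where $c$ depends only on $L$ and $\kappa$. Hence $|f_\bw(x)|\le n\sqrt K$ and $\|\nabla_\bw f_\bw(x)\|^2\le K+n^c$. The Hessian of $f_\bw(x)$ is block diagonal, so its operator norm is at most $n^c$. Therefore the Hessian of the empirical risk has norm at most $2K+n^c\sqrt K\le1/\lambda$ on this ball.

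Let $\Delta_s=\bw^{(s+1)}-\bw^{(s)}$. We show by induction that
\begin{equation}\label{desc}
\|\Delta_s\|^2\le2\lambda(F_s-F_{s+1}).
\end{equation}
If this holds for all earlier steps, then $F_s\le\beta^2$ and $\|\bw^{(s)}-\bw^{(0)}\|^2\le2\lambda sF_0\le2n\beta^2$. Moreover $\|\Delta_s\|\le2\lambda\beta\sqrt{2K}\le1$. So step $s$ stays in the ball, and Taylor's formula gives (\ref{desc}). The Cauchy--Schwarz inequality now yields (\ref{path}). Applied with weights $s+1$, it also yields
\begin{equation}\label{weighted}
\ell_t^2\le\sum_{s<t}\frac1{s+1}\cdot\sum_{s<t}(s+1)\|\Delta_s\|^2
\le2\lambda(1+\log t)\sum_{s<t}(F_s-F_t).
\end{equation}
Next, $F_s\le F_n(g)+\langle\rho_s,g-f_s\rangle_n$. Since $f_\bw$ is linear in $a=(a_k)_k$ and $a^{(0)}=0$,
\begin{align*}
\lambda\sum_{s<t}\langle\rho_s,f_s\rangle_n&=\sum_{s<t}(a^{(s)})^\top(a^{(s+1)}-a^{(s)})\\
&=\frac12\|a^{(t)}\|^2-\frac12\sum_{s<t}\|a^{(s+1)}-a^{(s)}\|^2\ge-\lambda(F_0-F_t).
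\end{align*}
So $\frac1t\sum_{s<t}F_s$ is at most the right-hand side of (\ref{basic}). By (\ref{weighted}) it is at least the left-hand side. \hfill$\Box$

\medskip
It remains to bound $\Gamma_t$. We begin with half-spaces. Let $\pi$ be the uniform distribution on $\Omega=\mathbb S^{d-1}\times[-2,2]$. For $\omega=(u,z)\in\Omega$ set $H_\omega(x)=1_{\{u^\top x>z\}}$, and call $\omega$ \emph{regular} if $|u^\top X_i-z|\ge n^{-6}$ for $i=1,\dots,n$. Call $t\in\{1,\dots,t_{\max}\}$ \emph{admissible} if $T\le1/n$ or $\tau\le n^4$.

\begin{lemma}\label{le2}
There is an event $E_n$, depending only on $\bw^{(0)}$ and of probability at least $1-1/n$, on which all admissible $t$ satisfy
\[
\sup_{\omega\text{ regular}}|\Gamma_t(H_\omega)|\le c\log n,\qquad
\int_{\{\omega\text{ regular}\}}\Gamma_t(H_\omega)^2\,\pi(d\omega)\le c\Big(\frac{\ell_t^2}\tau+\frac{T^2}{n^4}\Big).
\]
\end{lemma}

\noindent\textbf{Proof.} In the \emph{first step of the proof} we find, for every regular half-space, two subnetworks which contain it and hardly move. Partition $\Omega$ into cells $Q$ of diameter at most $n^{-6}/4$ with $\pi(Q)\ge cn^{-6d}$. Call subnetwork $k$ a \emph{probe} for $Q$ of sign $\pm$ if its initial weights satisfy the following conditions.
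\begin{enumerate}
\item The first neuron of layer $1$ computes $\sigma(\zeta(u^\top x-z))$ with $(u,z)\in Q$ and $\zeta\in[A/4,A/2]$.
\item In each of the layers $2,\dots,L-1$, the first neuron has a weight in $[3B/4,B]$ on the first neuron of the previous layer, a bias in $[-B/2,-3B/8]$, and other weights of absolute value at most $B/(8r)$.
\item The neurons $2,\dots,r$ of layer $L-1$ have biases in $[-B',-B'/2]$ and other weights of absolute value at most $B'/(4(r+d))$. Here $B'=A$ if $L=2$, and $B'=B$ otherwise.
\item $\pm v_{k,1}\in[\alpha/2,\alpha]$ and $\mp v_{k,0}\in[\alpha/8,\alpha/4]$.
\end{enumerate}
These conditions concern disjoint sets of weights. By polar coordinates the first has probability $c\,\pi(Q)$, and the others have constant positive probability. Let $E_n$ be the event that every cell has at least half the expected number of probes of each sign. Chernoff's bound gives $\PROB(E_n)\ge1-1/n$.

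Fix an admissible $t$. For each $Q$ let $k^+$ and $k^-$ be the probes of the two signs with the smallest $\ell_{k,t}$, and set $\ell_Q=\ell_{k^+,t}+\ell_{k^-,t}$. A minimum is at most an average, and different cells have different probes. Together with (\ref{path}) this gives, on $E_n$,
\begin{equation}\label{pigeon}
\sum_Q\pi(Q)\ell_Q^2\le c\,\frac{\ell_t^2}K,\qquad\ell_Q\le\frac{n^{3d+1}}{\sqrt K}\le1 .
\end{equation}

Let $\omega\in Q$ be regular, $H=H_\omega$, $k\in\{k^+,k^-\}$ and $s\le t$. No weight of subnetwork $k$ has moved by more than one. So at each $X_i$ the input of its first neuron has the sign prescribed by $H(X_i)$ and absolute value at least $n/8-2$. By condition 2 and induction, the input of the first neuron in each of the layers $2,\dots,L-1$ has the same sign and absolute value at least $B/16-r-1$. By condition 3, the inputs of the other neurons of layer $L-1$ are at most $-B'/4+r+d+1$. Hence on the sample
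\[
|h_1-H|,\ h_2,\dots,h_r\le c\,e^{-(\log n)^2/16},
\]
which is smaller than every fixed power of $1/K$.

Put $\eta_s=\lambda\langle\rho_s,H\rangle_n$ and $\bar\eta_s=\lambda\langle\rho_s,1\rangle_n$. Both are bounded by $2\beta\lambda$ in absolute value. With all weights on the right taken at step $s$, the updates are
\begin{align}
a_k^{(s+1)}-a_k^{(s)}&=\sigma(v_{k,0})(\bar\eta_s-\eta_s)+\sigma(v_{k,0}+v_{k,1})\eta_s+O(\lambda K^{-3}),\label{upa}\\
v_{k,1}^{(s+1)}-v_{k,1}^{(s)}&=a_k\,\sigma'(v_{k,0}+v_{k,1})\eta_s+O(\lambda K^{-3}).\label{upv}
\end{align}

In the \emph{second step of the proof} we treat $T\le1/n$. The first assertion follows from $|\Gamma_t(H)|\le2\beta T$. We sum (\ref{upa}) over $s<t$ and use that $a_k$ and $v_k$ stay within $\ell_Q$ of their initial values. This gives
\[
\big|\sigma(v_{k,0}^{(0)})\Gamma_t(1-H)+\sigma(v_{k,0}^{(0)}+v_{k,1}^{(0)})\Gamma_t(H)\big|\le c(\ell_Q+TK^{-3}).
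\]
For $k^+$ the first coefficient is at most $\frac12-c\bar\alpha$ and the second is at least $\frac12+c\bar\alpha$. For $k^-$ it is the other way round. So the matrix of these four coefficients has entries in $[0,1]$ and a determinant of absolute value at least $c\bar\alpha$. Since $\bar\alpha\ge1/K$, Cramer's rule gives
\begin{equation}\label{lin}
|\Gamma_t(H)|\le c\,(\ell_Q/\bar\alpha+T/n^2).
\end{equation}
Together with (\ref{pigeon}) this proves the second assertion.

In the \emph{third step of the proof} we treat $T>1/n$ and $\tau\le n^4$. Now $\bar\alpha=\alpha=\sqrt{\tau/K}$. Write $O^*(y)$ for a quantity bounded by $n^cy$, with $c$ depending only on $d$ and $\kappa$. Up to step $t$ the weights $a_k,v_{k,0},v_{k,1}$ are $O^*(K^{-1/2})$. Moreover $1/\alpha=O^*(K^{1/2})$ and $t=O^*(K)$. Using $\sigma(y)=\frac12+\frac y4+O(|y|^3)$ and $\sigma'(y)=\frac14+O(y^2)$ in (\ref{upa}) and (\ref{upv}), we obtain
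\begin{align*}
a_k^{(s+1)}-a_k^{(s)}&=\Big(\frac12+\frac{v_{k,0}}4\Big)\bar\eta_s+\frac{\eta_s}4v_{k,1}+O^*(K^{-5/2}),\\
v_{k,1}^{(s+1)}-v_{k,1}^{(s)}&=\frac{\eta_s}4a_k+O^*(K^{-5/2}).
\end{align*}
The increments of $a_k$ have absolute sum at most $\ell_Q$. So the first equation implies $\sum_{s<t}|\bar\eta_s|=O^*(K^{-1/2})$. The term $\bar\eta_s/2$ is the same for both probes, and it cancels in
\[
y_s^\pm=\big(v_{k^+,1}^{(s)}-v_{k^-,1}^{(s)}\big)\pm\big(a_{k^+}^{(s)}-a_{k^-}^{(s)}\big).
\]
Since $1\pm\eta_s/4=e^{\pm\eta_s/4}+O(K^{-2})$, we get
\[
y_{s+1}^\pm=e^{\pm\eta_s/4}y_s^\pm+\epsilon_s^\pm,\qquad\sum_{s<t}|\epsilon_s^\pm|=O^*(K^{-1}).
\]
Let $R_Q=2\ell_Q/\alpha=O^*(1)$. We have $y_0^\pm\ge\alpha$ and $y_s^\pm\le y_0^\pm+2\ell_Q\le(1+R_Q)y_0^\pm$. We claim that
\begin{equation}\label{logb}
|\Gamma_s(H)|/4<\log(1+R_Q)+n^{-3}\qquad(s\le t).
\end{equation}
Suppose that $s$ is the first index for which this fails. Then $e^{|\Gamma_j(H)|/4}=O^*(1)$ for all $j\le s$. Choosing for $\pm$ the sign of $\Gamma_s(H)$ and solving the recursion, we find
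\[
e^{-n^{-3}}y_0^\pm\ge e^{\mp\Gamma_s(H)/4}y_s^\pm
=y_0^\pm+\sum_{j<s}e^{\mp\Gamma_{j+1}(H)/4}\epsilon_j^\pm
=y_0^\pm\big(1+O^*(K^{-1/2})\big).
\]
This is impossible if $\kappa_0$ is large enough. So (\ref{logb}) holds, which gives the first assertion. Since $n^{-3}\le T/n^2$, it also gives (\ref{lin}) and hence the second assertion. \hfill$\Box$

\medskip
For a real Schwartz function $G$ on $\R^j$ let
\[
\|G\|_*^2=\int(1+\|\xi\|)^{j+1}|\hat G(\xi)|^2\,d\xi .
\]

\begin{lemma}\label{le3}
Let $U\in\R^{j\times d}$ have orthonormal rows and let $g(x)=G(Ux)$. Then, for $\|x\|\le1$,
\begin{equation}\label{radon}
g(x)=g_0+\int_{\mathbb S^{j-1}}\int_{-1}^1\psi(u,z)H_{(U^\top u,z)}(x)\,dz\,du,
\end{equation}
where $|g_0|+\|\psi\|_{L_2}\le c\|G\|_*$. On $E_n$, all admissible $t$ and all such $g$ satisfy
\begin{align}
|\Gamma_t(g)|&\le c\,\|G\|_*\log n,\label{rich}\\
|\Gamma_t(g)|&\le c\,\|G\|_*\big(\ell_t/\sqrt\tau+T/n^2\big)\qquad\text{if }j=d.\label{lazy}
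\end{align}
\end{lemma}

\noindent\textbf{Proof.} Fourier inversion in polar coordinates gives $G(y)=\int_{\mathbb S^{j-1}}G_u(u^\top y)\,du$ with
\[
G_u(z)=\frac1{2(2\pi)^j}\int_\R\hat G(\zeta u)|\zeta|^{j-1}e^{i\zeta z}\,d\zeta .
\]
So (\ref{radon}) holds with $\psi(u,z)=G_u'(z)$. By Plancherel's theorem, $\|\psi\|_{L_2}^2\le c\int\|\xi\|^{j+1}|\hat G(\xi)|^2d\xi$. The bound on $g_0$ follows by setting $x=0$, since $|G(0)|\le c\|G\|_*$.

For each $u$, the numbers $z$ for which $(U^\top u,z)$ is not regular form a set of measure at most $2n^{-5}$. Because $|\Gamma_t(H_\omega)|\le2\beta T$, these pairs contribute at most $c\|G\|_*T/n^2$ to $\Gamma_t(g)$. To the regular pairs we apply Lemma \ref{le2} and the Cauchy--Schwarz inequality. Finally, every $\omega$ with $z\le-3/2$ is regular and has $H_\omega=1$ on the sample. So Lemma \ref{le2} bounds $|\Gamma_t(1)|$ both by $c\log n$ and by $c(\ell_t/\sqrt\tau+T/n^2)$. \hfill$\Box$

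\subsection{Auxiliary results on the complexity of the networks}
Let $\Sp$ be the family of all sets $\{x\in\R^d:\phi(x)>z\}$, where $z\in\R$ and $\phi$ is linear or one of the functions
\[
\sigma(v^\top h(\theta,\cdot)),\qquad\sigma'(v^\top h(\theta,\cdot))\,h_j(\theta,\cdot)\quad(j=0,\dots,r)
\]
with arbitrary real weights. Note that $\R^d\in\Sp$. This family is definable in the real field with exponentiation, which is o-minimal (Wilkie (1996)). Every definable family of subsets of $\R^d$ in an o-minimal structure has the following properties.
\begin{itemize}
\item[(S1)] Any $N$ members of $\Sp$ divide $\R^d$ into at most $cN^d$ classes of points with the same memberships.
\item[(S2)] $\Sp$ has at most $N^c$ traces on any $N\ge2$ points. In particular its VC dimension is finite.
\item[(S3)] Each member of $\Sp$ meets each line in at most $c$ intervals.
\end{itemize}
For (S1) and (S2), apply Theorem 1.1 in Aschenbrenner et al.\ (2016) to the defining formula and its dual. Property (S3) is uniform finiteness, see Chapter 3 in van den Dries (1998).

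Let $W(f)$ be the infimum of the total variation of $\mu$ over all representations $f=\text{const}+\int1_S\,\mu(dS)$ on the unit ball, where $\mu$ is a signed measure on the parameters of $\Sp$. If one of the above functions $\phi$ has values in $[z_0,z_1]$, then
\begin{equation}\label{cake}
\phi=z_0+\int_{z_0}^{z_1}1_{\{\phi>z\}}\,dz .
\end{equation}
After $t$ steps we have $|a_k|\le\ell_{k,t}$ and $|\sigma(v_k^\top h)-\frac12|\le c(\bar\alpha+\ell_{k,t})$. Therefore
\begin{equation}\label{Wf}
W(f_t)+\Big\|f_t-\frac12\sum_ka_k^{(t)}\Big\|_\infty\le c\,(\ell_t^2+\sqrt\tau\,\ell_t).
\end{equation}
The function $g$ in Lemma \ref{le3} satisfies $W(g)\le c\|G\|_*$.

\begin{lemma}\label{le4}
Let $J\ge1$, $N\in\{n,2n\}$ and $x_1,\dots,x_N\in\R^d$. There is a subspace of $\R^N$ of dimension at most $cJ^d(\log n)^{d+1}$, containing the constants, whose orthogonal projection $\Pi$ satisfies
\[
\frac1N\sum_{i=1}^N|1_S(x_i)-(\Pi1_S)_i|^2\le\frac2J\qquad(S\in\Sp).
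\]
\end{lemma}

\noindent\textbf{Proof.} Consider any nonempty collection of traces of $\Sp$ on the points. Call two points far if more than a fraction $1/J$ of the collection separates them. If we draw $\lceil3J\log N\rceil$ members at random, a given far pair remains unseparated with probability at most $N^{-3}$. So some choice separates all far pairs. By (S1) it divides the points into at most $c(J\log n)^d$ classes.

Replace $1_S$ on each class by its value at a fixed representative. Averaged over the collection, the mean squared error is at most $1/J$. So it is at most $2/J$ for at least half of the collection. Remove these traces and repeat. By (S2), all traces are removed after $c\log n$ rounds. The sum of the spaces of classwise constant vectors from all rounds has the required properties. \hfill$\Box$

\begin{lemma}\label{le5}
Fix $J\ge1$ and a distribution in $\PP$. With probability at least $1-c/n$, all $f$ with $W(f)<\infty$ satisfy
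\begin{equation}\label{noise}
|\langle Y-m,f\rangle_n|\le(\log n)^c\sqrt{\frac{J^d}n}\,\|f\|_n+c\sqrt{\frac{\log n}{Jn}}\,W(f),
\end{equation}
and all networks $f$ with $\|f\|_n\le2\beta$ and $W(f)\le n^3$ satisfy
\begin{equation}\label{norms}
\int|[f]_\beta-m|^2\,d\PROB_X\le8\|f-m\|_n^2+(\log n)^c\Big(\frac{J^d}n+\frac{W(f)}{\sqrt{Jn}}\Big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Condition on $X_1,\dots,X_n$ and take $\Pi$ from Lemma \ref{le4}. Consider the vectors $y$ of an orthonormal basis of its range, together with the at most $n^c$ vectors $y=1_S-\Pi1_S$. By Hoeffding's inequality, with probability at least $1-1/n$ all of them satisfy $|\langle Y-m,y\rangle_n|\le c\|y\|_n\sqrt{\log n/n}$. Writing $f=\Pi f+\int(1_S-\Pi1_S)\,\mu(dS)$ gives (\ref{noise}).

For (\ref{norms}) we use Theorem 11.2 in Gy\"orfi et al.\ (2002). For a class $\mathcal G$ of functions bounded by $2\beta$ it states that
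\begin{multline*}
\PROB\big\{\exists g\in\mathcal G:\|g\|_{L_2(\PROB_X)}>2\|g\|_n+\epsilon\big\}\\
\le3\,\EXP\,\mathcal N_2\Big(\frac{\sqrt2}{24}\epsilon,\mathcal G,X_1^{2n}\Big)\exp\Big(-\frac{n\epsilon^2}{288(2\beta)^2}\Big),
\end{multline*}
where $\mathcal N_2$ is the empirical $L_2$ covering number. For $w>0$ let $\mathcal G$ consist of the functions $[f]_\beta-m$, where $f$ is a network with $W(f)<w$ and $\|f\|_\infty\le n^4$. Take
\[
\epsilon^2=(\log n)^{d+4}\big(J^d/n+w/\sqrt{Jn}\big)
\]
and apply Lemma \ref{le4} to $X_1,\dots,X_{2n}$.

The vectors $\Pi f$ lie in a ball of radius $n^4$. So they have an $\epsilon/40$--cover of log-cardinality at most $cJ^d(\log n)^{d+2}$. The vectors $f-\Pi f$ lie in the absolutely convex hull of $n^c$ vectors of norm at most $w\sqrt{2/J}$. By Maurey's sampling argument they have an $\epsilon/40$--cover of log-cardinality at most $c(1+w^2/(J\epsilon^2))\log n$. Both bounds are $o(n\epsilon^2)$, and truncation does not increase distances. So the above probability is at most $n^{-2}$.

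A union bound over $w=2^i/n\le2n^3$, $i\in\N_0$, gives (\ref{norms}), because $\|f\|_\infty\le\|f\|_n+W(f)$ and $\|[f]_\beta-m\|_n\le\|f-m\|_n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
Write $M$, $J$ and $\Phi$ for $M(T)$, $J(T)$ and $\Phi_n(T)$. The error never exceeds $4\beta^2$, and $\Phi\ge1/n$. So we may assume $\Phi<1$ and neglect events of probability $c/n$. In particular we work on $E_n$. Since $\Phi<1$, we have $1<M\le n$ and $\tau T\le J^{d+1}\le n^2$, and $t$ is admissible.

In the \emph{first step of the proof} we construct a function $g$ with $\|g-m\|_\infty\le cM^{-p}$ and
\begin{equation}\label{comp}
F_t+\frac{\ell_t^2}{4T(1+\log t)}\le F_n(g)+c(\log n)^3\Phi,\qquad
\frac{W(g)}{\sqrt{Jn}}\le c\,\Phi\log n .
\end{equation}
We will use that the definition of $J$ implies
\begin{equation}\label{Jfacts}
\frac1{\sqrt{Jn}}\le\frac1T\qquad\text{and}\qquad\sqrt{\frac{\tau T}{Jn}}\le\sqrt{\frac{J^d}n}\le\sqrt\Phi .
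\end{equation}

Let $j\in\{d^*,d\}$ and write $m(x)=G(Ux)$ with $G$ defined on $\R^j$. For $j=d$ we take $G=m$ and $U=I$, which changes $C$ only by a constant factor. Multiply $G$ by a fixed smooth cutoff function which equals one on the unit ball. The product $G_0$ has compact support and smoothness $p$, so $\int_{\|\xi\|\ge R}|\hat G_0|^2\le cR^{-2p}$ for $R\ge1$. Define $G_M$ by $\hat G_M(\xi)=\hat G_0(\xi)\chi(\xi/M)$, where $\chi$ is smooth, even, compactly supported and equal to one near zero. This is a convolution with a kernel whose moments of positive order vanish. Taylor's formula and summation over dyadic shells give
\[
\sup|G_M-G_0|\le cM^{-p},\qquad\|G_M\|_*\le cM^{\frac{j+1}2-p}\log n .
\]
We set $g(x)=G_M(Ux)$ and choose $j$ as follows.

If $M=T^{1/b}$, take $j=d^*$. Then $\|G_M\|_*\le cTM^{-2p}\log n$, and (\ref{rich}) gives $|\Gamma_t(g)|/T\le c(\log n)^2\Phi$. Also $T>1$, so $1/t\le1/K\le\Phi$.

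Otherwise $M^{d+1}=\tau T$, and we take $j=d$. Then $\|G_M\|_*\le c\sqrt{\tau T}M^{-p}\log n\le cn\log n$, and (\ref{lazy}) gives
\[
\frac{|\Gamma_t(g)|}T\le cM^{-p}\log n\cdot\frac{\ell_t}{\sqrt T}+c\,\frac{\log n}n
\le\frac{\ell_t^2}{4T(1+\log t)}+c(\log n)^3\Phi .
\]
Also $1/t\le1/(\tau T)\le M^{-2p}\le\Phi$.

In both cases (\ref{comp}) follows from (\ref{basic}) and (\ref{Jfacts}).

In the \emph{second step of the proof} we bound the error. By (\ref{Wf}) and (\ref{Jfacts}),
\begin{equation}\label{WJ}
\frac{W(f_t)}{\sqrt{Jn}}\le c\Big(\frac{\ell_t^2}T+\Phi\Big).
\end{equation}
We apply Lemma \ref{le5} with $J(\log n)^4$ in place of $J$. Inserting
\[
F_t-F_n(g)=\|f_t-m\|_n^2-\|g-m\|_n^2-2\langle Y-m,f_t-g\rangle_n
\]
into (\ref{comp}) and using (\ref{noise}) for $f_t-g$, we get
\[
\|f_t-m\|_n^2+\frac{\ell_t^2}{4T(1+\log t)}
\le(\log n)^c\big(\Phi+\sqrt\Phi\,\|f_t-m\|_n\big)+\frac{c\,\ell_t^2}{T(\log n)^{3/2}} .
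\]
Since $\log t\le c\log n$, the last term can be absorbed on the left. Hence
\[
\|f_t-m\|_n^2+\ell_t^2/T\le(\log n)^c\,\Phi .
\]
By Lemma \ref{le1} and (\ref{Wf}), $\|f_t\|_n\le2\beta$ and $W(f_t)\le cn$. Now (\ref{norms}) and (\ref{WJ}) give the assertion. \hfill$\Box$

\subsection{An auxiliary result for the proof of Theorem \ref{th2}}
The next lemma provides a regression function which has a small correlation with every set in $\Sp$. If $d^*<d$, its correlation with a typical initial subnetwork is smaller still. Let $D$ be the ball of radius $1/4$ around $(-1/2,0,\dots,0)$. Let $\phi_k$ be the function $\sigma(v_k^\top h(\theta_k,\cdot))$ at the initial weights.

\begin{lemma}\label{le6}
Let $2\le R\le n$ and $\nu=R^{-2p}$. There is a nonrandom function $m(x)=G(Ux)$, with $G$ and $U$ as in Definition 1, such that
\begin{gather}
\|m\|_\infty^2\le\frac{c\,\nu}{\log n},\qquad\int_Dm^2\,dx\ge\frac{c\,\nu}{(\log n)^2},\label{h1}\\
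\sup_{S\in\Sp}\Big|\int_{S\cap D}m\,dx\Big|\le\sqrt\nu\,R^{-\frac{d^*+1}2},\qquad
\Big|\int_Dm\,dx\Big|\le\sqrt\nu\,R^{-\frac{d+1}2},\label{h2}
\end{gather}
and such that with probability at least $1-1/\log n$
\begin{equation}\label{h3}
\sum_{k=1}^K\Big(\int_Dm\,(\phi_k-\tfrac12)\,dx\Big)^2\le\tau\nu R^{-(d+1)} .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Let $\Xi=\mathbb Z^{d^*}\cap[R,2R]^{d^*}$. Choose independently a uniformly distributed matrix $U$ with orthonormal rows, a number $\zeta$ uniform on $[1,2]$, and uniform phases $\vartheta_\xi$. Set
\[
G(y)=\frac{\sqrt\nu}{\sqrt{|\Xi|}\,\log n}\sum_{\xi\in\Xi}\cos(\zeta\,\xi^\top y+\vartheta_\xi).
\]
Apply Hoeffding's inequality on a grid of polynomial size in one period. With probability $1-o(1)$, all derivatives of $G$ of order $i\le q+1$ are then bounded by $cR^{i-p}/\sqrt{\log n}$. In this case $G$ satisfies the conditions of Definition 1, and the first part of (\ref{h1}) holds. For each $x$ we have $\EXP\,m(x)^2=\nu/(2(\log n)^2)$ and $\EXP\,m(x)^4\le c\nu^2/(\log n)^4$. By the Paley--Zygmund inequality, the second part of (\ref{h1}) holds with probability bounded away from zero.

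For $S\in\Sp$ let $\varphi=1_{S\cap D}$. By (S3), $\|\varphi(\cdot+y)-\varphi\|_{L_1}\le c\|y\|$. As $\varphi$ is bounded, the same bound holds for the squared $L_2$ norm. Plancherel's theorem and averaging over $\|y\|\le1/R$ give
\begin{equation}\label{tail}
\int_{\|\xi\|\ge R}|\hat\varphi(\xi)|^2d\xi\le c/R .
\end{equation}
The image of the measure $\varphi\,dx$ under $x\mapsto\zeta Ux$ is supported in a ball of radius $1/2$. It has a bounded density with the same bound on translations. The same argument with Parseval's identity on the torus therefore gives
\[
\sum_{\xi\in\Xi}|\hat\varphi(\zeta U^\top\xi)|^2\le c/R .
\]
So, given $U$ and $\zeta$, the integral $\int\varphi m\,dx$ is a sum of independent centered terms whose squared bounds add up to at most $c\nu R^{-(d^*+1)}/(\log n)^2$. By (S2), the functions $\varphi$ have an $n^{-d-1}$--net in $L_1(D)$ of size $n^c$. Hoeffding's inequality on this net gives the first part of (\ref{h2}) with probability $1-o(1)$.

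Each vector $\zeta U^\top\xi$ has a density on $\R^d$ which is bounded by $cR^{-d}$ and vanishes on the open ball of radius $R$. So (\ref{tail}) implies
\[
\EXP\Big(\int_{S\cap D}m\,dx\Big)^2\le\frac{c\,\nu R^{-(d+1)}}{(\log n)^2}\qquad(S\in\Sp).
\]
With $S=\R^d$ and Markov's inequality, the second part of (\ref{h2}) holds with probability $1-o(1)$. Let $Z$ be the left-hand side of (\ref{h3}). Since $|\phi_k-\frac12|\le c\bar\alpha$, formula (\ref{cake}) and Minkowski's inequality give $\EXP Z\le c\tau\nu R^{-(d+1)}/(\log n)^2$. Hence $\EXP\{Z|m\}\le\tau\nu R^{-(d+1)}/\log n$ with probability $1-o(1)$.

We fix a realization of $m$ with all these properties. Another application of Markov's inequality gives (\ref{h3}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
In the \emph{first step of the proof} we define the distribution. Let $c_1$ be a sufficiently large constant and set
\[
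J_0=\Big\lceil\Big(\frac{n\delta}{(\log n)^{c_1}}\Big)^{1/d}\Big\rceil,\quad
N=J_0^d,\quad\nu=\frac Nn,\quad R=\nu^{-\frac1{2p}},\quad\epsilon=\Big(\frac\nu\delta\Big)^{\frac1{2p}} .
\]
Then $N\to\infty$, and $\nu$ is of order $\delta/(\log n)^{c_1}$. Since $p\ge1/2$, we have $2\le R\le1/\nu\le n$. By enlarging $c_1$ we can make $\nu$ and $\epsilon$ smaller than any given power of $1/\log n$.

Take $m$ from Lemma \ref{le6}. Let $z_1,\dots,z_N$ be a cubic grid with spacing $1/(4dJ_0)$ in the ball of radius $1/4$ around $(1/2,0,\dots,0)$. With probability $1/2$, let $X$ be uniform on $D$ and $Y=m(X)$. Otherwise let $X$ be uniform on the grid, and let $Y-m(X)$ be an independent random sign. This distribution belongs to $\PP$.

At each sample point let $\bar Y$ be the mean of the responses observed there. Then $F_n(f)=F_n(\bar Y)+\|f-\bar Y\|_n^2$ for every $f$. By Chernoff's bound, with probability $1-o(1)$ each grid point is observed between $n/(4N)$ and $n/N$ times. Given such a design, $n\|\bar Y-m\|_n^2$ is a sum of $N$ independent variables with mean one and variance at most two. So with probability $1-o(1)$
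\begin{equation}\label{var}
\nu/2\le\|\bar Y-m\|_n^2\le2\nu .
\end{equation}
We work on the intersection of these events with $E_n$ and (\ref{h3}). There $\|\bar Y\|_n^2\le c\nu$, and Lemma \ref{le1} gives for all $t$
\begin{equation}\label{small}
F_0-F_t\le c\nu,\qquad\|f_t\|_n^2\le c\nu,\qquad\ell_t^2\le cT\nu .
\end{equation}
Call $t$ \emph{late} if $J(T)\ge J_0(\log n)^3$, and \emph{early} otherwise.

In the \emph{second step of the proof} we show that at all late times the noise has been fitted. Let $\chi$ be a smooth function with $\chi(0)=1$ and support in the ball of radius $1/(10d)$, and set
\[
g(x)=\sum_{i=1}^N\bar Y(z_i)\,\chi\big(J_0(x-z_i)\big).
\]
The summands have disjoint supports, which do not meet $D$. Hence $\|g-\bar Y\|_n^2\le\|m\|_\infty^2=o(\nu)$. Moreover $\sum_i\bar Y(z_i)^2\le4N\|\bar Y\|_n^2\le cN\nu$. So $g$ has $L_2$ norm at most $c\sqrt\nu$, and its Sobolev norm of order $d+1$ is at most $cJ_0^{d+1}\sqrt\nu$. The Cauchy--Schwarz inequality gives
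\[
\|g\|_*\le c\sqrt{J_0^{d+1}\nu}=c\,\nu\sqrt{J_0n}.
\]
Let $t$ be late and admissible. By (\ref{rich}), (\ref{lazy}) and (\ref{small}),
\[
\frac{|\Gamma_t(g)|}T\le c\,\nu\min\bigg\{\sqrt{\frac{J_0n}{T^2}}\,\log n,\ \sqrt{\frac{J_0^{d+1}}{\tau T}}+\frac1n\bigg\}\le\frac{c\,\nu}{\sqrt{\log n}} .
\]
Also $t\ge\max\{\tau T,T\}\ge\log n$. Thus (\ref{basic}) implies $\|f_t-\bar Y\|_n^2=o(\nu)$, uniformly in these $t$.

If $t$ is late but not admissible, then $\tau>n^4$ and $t\ge t'=\lfloor3K/n\rfloor$. The index $t'$ is admissible, and it is late because $\tau\lambda t'\ge n^3/2$ and $J_0\le n^{1/d}$. Since $F_t\le F_{t'}$, the same conclusion holds for $t$.

Truncation does not increase the distance to $\bar Y$. The function $\bar Y-m$ vanishes off the grid, and the probability of each grid point is at least half its relative frequency. So (\ref{var}) yields
\[
\int|m_{n,t}-m|^2\,d\PROB_X\ge\nu/8\qquad\text{for all late }t.
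\]

In the \emph{third step of the proof} we show that at early times with $\Phi_n(T)\ge\delta$ the network is almost uncorrelated with $m$. Let $\bar T$ be the largest such training time. It is nonrandom. Since $J(\bar T)^d/n\le\nu(\log n)^{3d}<\delta$, we must have $M(\bar T)^{-2p}\ge\delta$. This means $M(\bar T)\le\epsilon R$, that is,
\begin{equation}\label{early}
1\le\epsilon R,\qquad\tau\bar T\le(\epsilon R)^{d+1},\qquad\bar T\le(\epsilon R)^b .
\end{equation}
Let $T\le\bar T$ and $w=\sqrt\nu+\bar T\nu+\sqrt{\tau\bar T\nu}$. With $a_k=a_k^{(t)}$ we decompose
\[
f_t=\frac12\sum_ka_k+\sum_ka_k(\phi_k-\tfrac12)+f'+f'' .
\]
Here $f'$ is the change caused by moving all $\theta_k$ from their initial to their current values while the $v_k$ are kept at their initial values. The function $f''$ is the change caused by then moving the $v_k$. We integrate the four terms against $m$ over $D$, using (\ref{small}), (\ref{early}) and $\sqrt\nu R^{-(d^*+1)/2}=R^{-b}$.
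\begin{itemize}
\item By (\ref{Wf}), the constant term is at most $cw$ in absolute value. By (\ref{h2}) it contributes at most $cw\sqrt\nu R^{-(d+1)/2}\le c\epsilon\nu$.
\item By (\ref{h3}), the second term contributes at most $\ell_t\sqrt{\tau\nu}R^{-(d+1)/2}\le c\epsilon\nu$.
\item We have $\|f'\|_\infty\le n^c\alpha\ell_t^2$ with $c$ depending only on $L$ and $\kappa$. Moreover $\alpha\bar T\le n^\kappa\sqrt{\tau\bar T\cdot\bar T/K}\le n^{\kappa+d+1}/\sqrt K$. So $\|f'\|_\infty\le n^{-2}\le\epsilon\nu$.
\item By the fundamental theorem of calculus, $f''$ is a signed mixture of functions $\sigma'(v^\top h)h_j$, which have values in $[0,1]$. Its total mass is at most $c\ell_t^2$. By (\ref{cake}) and (\ref{h2}) it contributes at most $c\bar T\nu R^{-b}\le c\epsilon\nu$.
\end{itemize}
Altogether
\begin{equation}\label{corr}
\Big|\int_Dm\,f_t\,dx\Big|\le c\,\epsilon\nu\qquad(T\le\bar T).
\end{equation}

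In the \emph{fourth step of the proof} we take the truncation into account. The function $\psi(y)=|y-[y]_\beta|$ is $1$--Lipschitz and satisfies $0\le\psi(y)\le y^2$. By (\ref{Wf}) and (\ref{small}), all $f_t$ with $T\le\bar T$ lie in the nonrandom class of mixtures $\int1_S\,\mu(dS)$ of total variation at most $cw$. By symmetrization, the contraction principle and (S2), the supremum of
\[
\int\psi(f)\,d\PROB_X-\frac1n\sum_{i=1}^n\psi(f(X_i))
\]
over this class has expectation at most $cw\sqrt{\log n/n}$. The supremum is nonnegative, so it is at most $w\log n/\sqrt n$ with probability $1-o(1)$. In that case, for all $T\le\bar T$,
\begin{equation}\label{trunc}
\int_D|m|\,\psi(f_t)\,dx\le c\,\nu\bigg(\sqrt\nu+\log n\cdot\sqrt{\frac{1+\tau\bar T+\bar T^2\nu}n}\bigg).
\end{equation}
Recall that $J(\bar T)^d\le n\nu(\log n)^{3d}$ and $R\le1/\nu$. Therefore
\[
\tau\bar T\le J(\bar T)^dM(\bar T)\le\epsilon\,n(\log n)^{3d}.
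\]
Similarly $(\bar T^2\nu/n)^d\le n\nu^{d+1}(\log n)^{3d}$, while (\ref{early}) gives $\bar T^2\nu\le\epsilon R^{d^*+1}\le\epsilon\nu^{-(d+1)}$. Multiplying these two bounds, we get
\[
(\bar T^2\nu/n)^{d+1}\le\epsilon(\log n)^{3d}.
\]
So for large $c_1$, the right-hand sides of (\ref{corr}) and (\ref{trunc}) are $o(\nu/(\log n)^2)$. With (\ref{h1}) we conclude that, for all $T\le\bar T$,
\[
\int|m_{n,t}-m|^2\,d\PROB_X\ge c\Big(\int_Dm^2\,dx-2\int_Dm\,m_{n,t}\,dx\Big)\ge\frac{c\,\nu}{(\log n)^2}.
\]
Together with the second step this covers all $t$ with $\Phi_n(\lambda t)\ge\delta$. The events used have joint probability $1-o(1)$. \hfill$\Box$

\subsection{Proof of Corollary \ref{co1}}\label{subco}
We first minimize $\Phi_n$. Let $\delta=n^{-y}$ with $0<y<1$. Then $\Phi_n(T)\le\delta$ holds if and only if $\min\{T_1,T_2\}\le T\le\min\{T_3,T_4\}$, where
\[
T_1=\frac{\delta^{-\frac{d+1}{2p}}}\tau,\qquad T_2=\delta^{-\frac b{2p}},\qquad
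T_3=\frac{(n\delta)^{\frac{d+1}d}}\tau,\qquad T_4=\sqrt n\,(n\delta)^{\frac1{2d}} .
\]
Comparing exponents, we find
\begin{gather*}
T_1\le T_3\iff y\le\frac{2p}{2p+d},\qquad T_2\le T_4\iff y\le\frac{2p}{2p+\bar d},\\
T_2\le T_3\iff y\le\frac{2p\,(d+1-\gamma d)}{2p(d+1)+bd}.
\end{gather*}
Since $\bar d\le d$, the first condition implies the second, and then a suitable $T$ exists. If the first condition fails, a suitable $T$ exists exactly when the other two hold. The third bound on $y$ equals the second at $\gamma=\gamma_1$ and the first at $\gamma=\gamma_2$. Hence
\[
\min_{T\ge0}\Phi_n(T)=n^{-e(\gamma)}\ge n^{-\frac{2p}{2p+1}}.
\]
Theorem \ref{th2} with $\delta=n^{-e(\gamma)}$ now gives the lower bound.

A minimizing $T$ satisfies $1/K\le\min\{1/\tau,1\}\le T\le T_4\le n$. Rounding $T/\lambda$ down to a power of two changes $\Phi_n$ by at most a constant factor. The rule $\hat t$ selects among at most $c\log n$ estimates bounded by $\beta$. So Theorem 7.1 in Gy\"orfi et al.\ (2002), applied conditionally on $\bw^{(0)}$, gives
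\[
\EXP\int|m_{n,\hat t}-m|^2\,d\PROB_X\le2\min_{t=2^i\le t_{\max}}\EXP\int|m_{n,t}-m|^2\,d\PROB_X+c\,\frac{\log\log n}n .
\]
The upper bound follows from Theorem \ref{th1}. \hfill$\Box$

\end{document}
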